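# A Short Proof of the Group Excess Risk Bound for Constant-Stepsize SGD, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramonian, Sagun, Chang and Sun bound the excess risk, on an arbitrary group, of overparameterized linear regression trained by averaged stochastic gradient descent (SGD). Their proof tacitly assumes that the group's optimal parameters are also optimal for the training population, and we show that the bound is false without this hypothesis. We give a short, self-contained proof of a bound that needs only their stated assumptions. When the tacit hypothesis holds, it is their bound, improved by a factor of two and valid on their whole stepsize range. Otherwise it has two extra terms, neither of which can be removed. The proof uses orthogonality of martingale differences and one telescoping sum of real numbers. It needs no tensor operators and no recursion for a covariance matrix or its diagonal.

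## 1 Introduction

A model trained on one population is often judged on a particular group, such as a minority within that population or a set of users outside it. Subramonian et al. [1] study this situation for linear regression with constant-stepsize SGD and iterate averaging. Their main theorem bounds the group excess risk through the eigenvalues of the group and population covariance matrices.

Their proof follows Zou et al. [2]. It splits SGD into two auxiliary random processes, evolves the second moment of each under a fourth-order operator, and bounds a double sum of correlations between iterates. The main estimates are imported from Lemmas B.2, B.3, B.5, B.10 and B.11 of [2].

We show that it is enough to control one number, the average size $\bar s$ of the stochastic gradients. The variance of the output is at most $\bar s$ times a spectral factor. Expanding the squared distance from an iterate to its own mean then gives

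$$\bar s\le(\text{explicit terms})+\rho\,\bar s,$$

and the stepsize assumption says exactly that $\rho<1$.

The statement in [1] also needs a repair. SGD moves toward the population's optimum, which may differ from the group's, and the printed bound does not account for this. That bound is therefore false in its printed generality (Section 5). We prove it in full when the two optima agree, and the same argument gives a corrected bound when they do not.

## 2 Related work

**Operator analyses of SGD** The method of [2] develops the Markov chain analysis of Jain et al. [3]. The closest simplification is by Meterez et al. [4]. Working with Gaussian data, and allowing tail averaging, they track only the diagonal of the iterate's second moment in the population eigenbasis. They still solve separate vector recursions for bias and variance, and still sum correlations between iterates. The diagonal also does not determine the risk on a group with different eigenvectors. Our proof avoids both recursions and the correlation sum, and treats all directions at once.

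**Martingale and energy arguments** Our two tools are classical. Writing the averaged iterate as a weighted sum of martingale differences goes back to Polyak and Juditsky [5]. Telescoping a squared distance is standard [6], and is applied to the noiseless bias process in [2, 4]. Wan and Fang [7, Appendix A.3] use martingale orthogonality to derive a scalar convolution inequality, whose kernel they sum under a smaller stepsize. Zhao, Li and Gu [8] obtain sharp bounds for tail averaging from averaging filters and a scalar feedback coefficient, also defined through a kernel. Both papers concern population risk. Our simplification is to telescope the *centered* iterate, with label noise and sampling noise taken together. No kernel appears, and the full stepsize range is kept.

**Distribution shift** Wu et al. [9] and Liu et al. [10] analyze SGD with decaying stepsizes under covariate shift, and [9] states the common-optimum hypothesis explicitly. Li and Zou [11] study mixtures of two sources with the same feature distribution and different optima. They identify a persistent drift error and an accompanying fluctuation error. Our two correction terms are the analogues of theirs for an arbitrary group.

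## 3 Problem setup

Features $x$ lie in a separable real Hilbert space of finite or infinite dimension, and responses $y$ are real. The population has distribution $\mathcal D$ and group $m$ has distribution $\mathcal D_m$. The group risk $L_{\mathcal D_m}(w):=\frac12\mathbb E_{\mathcal D_m}(y-\langle w,x\rangle)^2$ has minimizer $w_m^*$. Thus the residual $\xi:=y-\langle w_m^*,x\rangle$ satisfies $\mathbb E_{\mathcal D_m}[\xi x]=0$.

From a fixed $w_0$ and independent samples $(x_t,y_t)\sim\mathcal D$, SGD with stepsize $\gamma>0$ computes

$$w_{t+1}=w_t+\gamma\big(y_{t+1}-\langle w_t,x_{t+1}\rangle\big)x_{t+1}.$$

Sums over $t$ run from $0$ to $N-1$, and a bar denotes the average over this range. The output is $\bar w=\frac1N\sum_t w_t$, and its group excess risk is

$$\mathcal E_m:=\mathbb E\,L_{\mathcal D_m}(\bar w)-L_{\mathcal D_m}(w_m^*).$$

We write $\eta_t:=w_t-w_m^*$ and $\|u\|_M^2:=\langle u,Mu\rangle$.

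## 4 Main result

The assumptions are those of [1].

**Assumption 1 (Regularity conditions)** The operators $H:=\mathbb E_{\mathcal D}[xx^T]$ and $H_m:=\mathbb E_{\mathcal D_m}[xx^T]$ are positive definite with finite trace, and $\mathbb E_{\mathcal D_m}[y^2]<\infty$.

**Assumption 2 (Fourth moment conditions)** For some $\alpha>0$ and all $M\succeq0$, we have $\mathbb E_{\mathcal D}[xx^TMxx^T]\preceq\alpha\operatorname{tr}(HM)H$.

**Assumption 3 (Noise conditions)** The operator $\Sigma:=\mathbb E_{\mathcal D}[\xi^2xx^T]$ exists and $\sigma^2:=\|H^{-1/2}\Sigma H^{-1/2}\|_2$ is finite. Hence $\Sigma\preceq\sigma^2H$.

**Assumption 4 (Learning rate condition)** $\rho:=\gamma\alpha\operatorname{tr}(H)<1$.

Let $\lambda_i(\cdot)$ denote eigenvalues in non-increasing order, and write $H=\sum_i\lambda_iv_iv_i^T$. Set

$$A:=I-\gamma H,\qquad Q_t:=\gamma\sum_{j=0}^{t-1}A^j=q_t(H),\qquad q_t(\lambda):=\frac{1-(1-\gamma\lambda)^t}{\lambda}.$$

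As in [1], let $\lambda_{(1)},\lambda_{(2)},\dots$ list the eigenvalues of $H$ so that $\lambda_{(i)}q_N(\lambda_{(i)})^2$ is non-increasing. The quantity $\lambda_{[1]}$ of [1] is the eigenvalue maximizing $q_N^2$. Since $q_N$ is non-increasing on the spectrum, we take $\lambda_{[1]}:=\inf_i\lambda_i$, which also makes sense in infinite dimension.

Let $k^*$ be the number of eigenvalues $\lambda_i\ge\frac1{\gamma N}$, and let $\delta:=\{i:\lambda_{(i)}\ge\frac1{\gamma N}\}$. Then $|\delta|=k^*<\infty$. Define

$$R:=\|\eta_0\|^2_{I_{0:k^*}}+N\gamma\|\eta_0\|^2_{H_{k^*:\infty}}=\sum_i\min\{1,\gamma N\lambda_i\}\langle v_i,\eta_0\rangle^2,$$

$$V:=\frac1N\sum_{i\in\delta}\frac{\lambda_i(H_m)}{\lambda_{(i)}}+N\gamma^2\sum_{i\notin\delta}\lambda_i(H_m)\lambda_{(i)},$$

$$\mathrm{EffectiveBias}:=\frac{\lambda_1(H_m)\|\eta_0\|^2}{\max\{1,\gamma N\lambda_{[1]}\}^2},\qquad \mathrm{EffectiveVar}:=\frac{\frac{2\alpha R}{N\gamma}+\sigma^2}{1-\rho}\,V.$$

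In this notation, Theorem 1 of [1] asserts that

$$\mathcal E_m\le2\cdot\mathrm{EffectiveBias}+2\cdot\mathrm{EffectiveVar}.\tag{1}$$

We need one more object, the negative population gradient at the group optimum:

$$b:=\mathbb E_{\mathcal D}[\xi x].$$

It vanishes exactly when $w_m^*$ is also optimal for the population.

**Theorem 1** *Suppose Assumptions 1–4 hold, and put $d_t:=Q_tb$. For every $N\ge1$,*

$$\mathcal E_m\le\mathrm{EffectiveBias}+\mathrm{EffectiveVar}+\underbrace{\|\bar d\|_{H_m}^2}_{\text{drift}}+\underbrace{\frac{2\alpha\|d_N\|_H^2}{1-\rho}\,V}_{\text{fluctuation}}.\tag{2}$$

*In particular, if $b=0$, then (1) holds with both factors of $2$ replaced by $1$.*

The complete proof is in Section A.

### 4.1 Interpreting the group excess risk bound

If the population risk has a minimizer $w^*$, then $b=H(w^*-w_m^*)$ and $d_t=(I-A^t)(w^*-w_m^*)$. So $d_t$ is the part of the gap between the two optima that gradient descent covers in $t$ steps. There are two cases.

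1. *The optima agree.* Both extra terms vanish. The covariance $H_m$ is still arbitrary and need not commute with $H$, and the model may be misspecified.
2. *The optima differ.* At a fixed stepsize, the drift tends to $\|w^*-w_m^*\|_{H_m}^2$ as $N$ grows. More samples from the same population do not remove it.

The hypothesis $b=0$ enters [1] in its Section A.1. The recursion for $C_t$ quoted there from [2] omits cross terms whose cancellation relies on $\xi x$ having mean zero under $\mathcal D$. The setup of [1] provides this only under $\mathcal D_m$.

## 5 Counterexamples

**Proposition 1** *Assumptions 1–4 do not imply (1). Moreover, neither extra term in (2) can be deleted, even if the remaining terms are multiplied by a universal constant.*

**Proof of Proposition 1** In both examples $y=0$ on the group and $w_0=0$. Hence $w_m^*=0$ and $R=\mathrm{EffectiveBias}=0$. We use the identities in (5), (6) and (8) from Section A.

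*The drift term.* Let $x\sim\mathcal N(0,H)$ with $\lambda_1=\frac12$ and $\operatorname{tr}H=1$, in any dimension from $2$ to $\infty$. We may take $\alpha=3$. Independently of $x$, a sample belongs to the group with probability $\frac12$, and otherwise has $y=2\langle v_1,x\rangle$. Then

$$H_m=H,\qquad b=Hv_1,\qquad \Sigma=2\,\mathbb E[\langle v_1,x\rangle^2xx^T]\preceq3H.$$

Take $N\ge36$ and $\gamma=N^{-1/2}$, so that $\rho\le\frac12$. By the definition of $\delta$, index $i$ contributes at most $\gamma\lambda_i(H_m)$ to $V$. Thus $V\le\gamma$, and $\mathrm{EffectiveVar}$ and the fluctuation term are each at most $6/\sqrt N$. On the other hand, $\mathbb E\eta_t=d_t=(1-(1-\gamma/2)^t)v_1$, so

$$\mathcal E_m\ge\tfrac12\|\bar d\|_H^2\ge\tfrac14\big(1-2/\sqrt N\big)^2.$$

At $N=10^4$, the left side of (1) exceeds $0.24$ and the right side is at most $0.12$. Letting $N\to\infty$ shows that no constant can compensate for deleting the drift term.

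*The fluctuation term.* Fix $0<p\le\frac12$ and work in $\mathbb R^2$. With probability $p$, let $x=p^{-1/2}(1,\pm1)$ with a fair sign, and let $y=0$. Otherwise let $x=(1,0)$ and $y=1$. Then $H=\operatorname{diag}(2-p,1)$, $b=(1-p)v_1$ and $\sigma^2\le1$. Since $\|x\|^2_{H^{-1}}\le2/p$, we may take $\alpha=2/p$.

Choose $\gamma=p/12$, so that $\rho\le\frac12$, and a group with $H_m=\operatorname{diag}(1/N,1)$. For $N\ge1/\gamma$ we have $V\le2/N$, so the first three terms of (2) total at most $5/N$.

Given $\eta_t=(a_1,a_2)$, the second coordinate of the stochastic gradient has variance $(a_1^2+a_2^2)/p-a_2^2\ge a_1^2/p$. Also $\mathbb Ea_1^2\ge\|d_t\|^2$. The equality in (8), with $u=v_2$, gives

$$N\mathcal E_m\ge\frac1{2pN}\sum_tq_{N-1-t}(1)^2\|d_t\|^2\ \xrightarrow{N\to\infty}\ \frac1{2p}\Big(\frac{1-p}{2-p}\Big)^2\ge\frac1{18p}.$$

This is unbounded as $p\to0$. ∎

**Remark** The statement in [1] includes the aside that $|(i)-i|\le k^*$ for all $i$. We do not use it, and it can fail. Take $N=100$ and $\gamma H=\operatorname{diag}(\frac1{10},\frac1{200},\frac1{200})$, so that $k^*=1$. Then $\lambda q_N(\lambda)^2/\gamma$ is at most $10$ at $\lambda_1$ and exceeds $30$ at the other two eigenvalues. Hence $\lambda_1$ moves two places.

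## 6 Discussion and conclusion

When the group and the population share an optimum, the bound of [1] follows from martingale orthogonality and one scalar inequality. When they do not, the bound can fail, and the same proof supplies the two missing terms.

The group covariance plays no part in the probabilistic estimates. One can therefore keep $\frac1N\operatorname{tr}(H_mHQ_N^2)$ in place of $V$, which retains the alignment of the two eigenbases. For $H_m=H$ and $b=0$, evaluating this trace and the exact bias with (3) also gives the original bound of Zou et al. [2, Theorem 2.1]. We have not addressed tail averaging or matching lower bounds for each instance.

# A Proof of the main result

## A.1 Bias-variance decomposition

Assumption 2 gives $\lambda_1^2\le\mathbb E\langle v_1,x\rangle^4\le\alpha\lambda_1^2$, so $\alpha\ge1$ and $\gamma\lambda_1\le\rho<1$. Hence $0\preceq A\preceq I$, and every eigenvalue $\lambda$ of $H$ satisfies

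$$0\le q_t(\lambda)\le q_N(\lambda)\le\min\{1/\lambda,\ \gamma N\}\qquad(0\le t\le N).\tag{3}$$

Write the update as $\eta_{t+1}=\eta_t+\gamma g_t$, where $g_t:=(\xi_{t+1}-\langle\eta_t,x_{t+1}\rangle)x_{t+1}$. Put

$$s_t:=\sigma^2+\alpha\,\mathbb E\|\eta_t\|_H^2.$$

The new sample is independent of $\eta_t$. So Assumption 3, and Assumption 2 with $M=\eta_t\eta_t^T$, give for every fixed vector $u$

$$\mathbb E\langle u,g_t\rangle^2\le2\,\mathbb E\Big[\big(\xi_{t+1}^2+\langle\eta_t,x_{t+1}\rangle^2\big)\langle u,x_{t+1}\rangle^2\Big]\le2s_t\|u\|_H^2.\tag{4}$$

Summing over an orthonormal basis yields $\mathbb E\|g_t\|^2\le2s_t\operatorname{tr}H$. By induction, every $\eta_t$ and $g_t$ is square integrable, and every $s_t$ is finite.

Let $\mathbb E_t$ denote expectation given the first $t$ samples. Since $\mathbb E_tg_t=b-H\eta_t$, the mean $\mu_t:=\mathbb E\eta_t$ satisfies $\mu_{t+1}=A\mu_t+\gamma b$. Therefore

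$$\mu_t=A^t\eta_0+d_t.\tag{5}$$

Let $e_t:=\eta_t-\mu_t$, so that $e_0=0$ and $\mathbb Ee_t=0$. Expanding the group risk and using $\mathbb E_{\mathcal D_m}[\xi x]=0$ gives

$$\mathcal E_m=\tfrac12\mathbb E\|\bar\eta\|_{H_m}^2=\underbrace{\tfrac12\|\bar\mu\|_{H_m}^2}_{\text{bias}}+\underbrace{\tfrac12\mathbb E\|\bar e\|_{H_m}^2}_{\text{var}}.\tag{6}$$

## A.2 Bounding the bias error

**Theorem 2** $\ \text{bias}\le\mathrm{EffectiveBias}+\|\bar d\|_{H_m}^2$.

**Proof of Theorem 2** Averaging (5) gives $\bar\mu=\frac{Q_N}{\gamma N}\eta_0+\bar d$, so

$$\text{bias}\le\lambda_1(H_m)\Big\|\frac{Q_N}{\gamma N}\eta_0\Big\|^2+\|\bar d\|_{H_m}^2.$$

By (3), the operator norm of $\frac{Q_N}{\gamma N}$ is at most $1/\max\{1,\gamma N\lambda_{[1]}\}$. ∎

## A.3 Bounding the variance error

**Theorem 3** *We have*

$$\text{var}\le\bar s\,V\qquad\text{and}\qquad(1-\rho)\,\bar s\le\sigma^2+\frac{2\alpha R}{N\gamma}+2\alpha\|d_N\|_H^2.$$

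**Proof of Theorem 3** Let $\zeta_t:=g_t-\mathbb E_tg_t$. Then $g_t-\mathbb Eg_t=\zeta_t-He_t$, so the centered update can be written in two ways:

$$e_{t+1}=Ae_t+\gamma\zeta_t=e_t+\gamma(g_t-\mathbb Eg_t).\tag{7}$$

Each form gives one of the two inequalities.

*First inequality.* Unrolling the first form and averaging gives $\bar e=\frac1N\sum_tQ_{N-1-t}\zeta_t$. The $\zeta_t$ are martingale differences, and subtracting a conditional mean cannot increase a second moment. By (4) and then (3), every fixed $u$ satisfies

$$\mathbb E\langle u,\bar e\rangle^2=\frac1{N^2}\sum_t\mathbb E\langle Q_{N-1-t}u,\zeta_t\rangle^2\le\frac2{N^2}\sum_ts_t\|Q_{N-1-t}u\|_H^2\le\frac{2\bar s}N\langle u,Fu\rangle,\tag{8}$$

where $F:=HQ_N^2$. Sum (8) over an eigenbasis of $H_m$, with its eigenvalues as weights, and apply von Neumann's trace inequality (recalled below):

$$\text{var}\le\frac{\bar s}N\operatorname{tr}(H_mF)\le\frac{\bar s}N\sum_i\lambda_i(H_m)\lambda_i(F)\le\bar s\,V.$$

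The last step holds because $\lambda_i(F)=\lambda_{(i)}q_N(\lambda_{(i)})^2\le\min\{1/\lambda_{(i)},\ \gamma^2N^2\lambda_{(i)}\}$, by (3).

*Second inequality.* Square the second form in (7). Since $\mathbb E_t[g_t-\mathbb Eg_t]=-He_t$ and $\mathbb E\|g_t-\mathbb Eg_t\|^2\le2s_t\operatorname{tr}H$,

$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-2\gamma\,\mathbb E\|e_t\|_H^2+2\gamma^2s_t\operatorname{tr}H.$$

Summing from $e_0=0$ and dropping $\mathbb E\|e_N\|^2\ge0$ gives $\frac1N\sum_t\mathbb E\|e_t\|_H^2\le\gamma\bar s\operatorname{tr}H$. As $s_t=\sigma^2+\alpha\|\mu_t\|_H^2+\alpha\,\mathbb E\|e_t\|_H^2$, it follows that

$$\bar s\le\sigma^2+\frac\alpha N\sum_t\|\mu_t\|_H^2+\rho\,\bar s.\tag{9}$$

The remaining sum is deterministic. By (5), (3) and $A^{2t}\preceq A^t$,

$$\sum_t\|\mu_t\|_H^2\le\frac2\gamma\langle\eta_0,HQ_N\eta_0\rangle+2N\|d_N\|_H^2\le\frac{2R}\gamma+2N\|d_N\|_H^2.$$

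Substituting into (9) proves the claim. ∎

Inserting Theorems 2 and 3 into (6) gives (2), which proves Theorem 1. ∎

**The trace inequality** We used the classical fact [12] that positive trace-class operators $G,F$ satisfy $\operatorname{tr}(GF)\le\sum_i\lambda_i(G)\lambda_i(F)$. The standard argument works in any dimension. Write $G=\sum_k(\lambda_k(G)-\lambda_{k+1}(G))P_k$, where $P_k$ projects onto the first $k$ eigenvectors of $G$, and eigenvalues beyond the dimension are zero. If $(f_i)$ is an ordered eigenbasis of $F$, the weights $\|P_kf_i\|^2$ lie in $[0,1]$ and sum to at most $k$. Hence

$$\operatorname{tr}(P_kF)=\sum_i\lambda_i(F)\|P_kf_i\|^2\le\sum_{i\le k}\lambda_i(F).$$

Multiplying by $\lambda_k(G)-\lambda_{k+1}(G)\ge0$ and summing over $k$ gives the inequality.
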